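# The Power of Marginal Consistency: A Trichotomy for Max-Sum Languages with Arbitrary Unary Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the max-sum semiring, enforcing marginal consistency (max-sum diffusion) decreases an upper bound on the MAP value, but it may stop above the optimum of the linear programming (LP) relaxation. We determine for which sets of allowed factors (languages) this can happen. We assume that arbitrary unary factors are allowed, and we consider all fixed points, whatever the initial messages. The finite label set, the arities and the hard constraints are unrestricted. Every language falls into one of three classes. In the first, every fixed point gives the exact MAP value. In the second, the relaxation can have a gap, but every fixed point attains its optimum, and optimal unary marginals can be chosen with bounded denominators. In the third, the relaxation can represent every rational polytope in standard form, and some fixed points miss its optimum by an amount linear in the number of variables. Identity factors of arity up to a constant fraction of the number of variables do not improve these fixed points. Hence marginal consistency guarantees LP optimality exactly when the relaxation has bounded denominators, and it guarantees exactness whenever the relaxation does. For finite-valued pairwise languages we list the first two classes explicitly.

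**Index Terms**—Marginal consistency, max-sum diffusion, MAP inference, linear programming relaxation, valued constraint satisfaction, virtual arc consistency, half-integrality

## 1 Introduction

In the max-sum semiring, the partition function of a network $f$ with variables $V$ and hypergraph $E$ is the number

$$Z(f)=\max_{x_V}\Big[\sum_{i\in V}f_i(x_i)+\sum_{A\in E}f_A(x_A)\Big].\tag{1}$$

Computing it is known as MAP inference or valued constraint satisfaction. Maximizing each factor separately gives an upper bound. Werner [24] decreases this bound by repeatedly equalizing the overlapping marginals of two factors, and calls the resulting state *marginal consistency*. In this semiring the algorithm is *max-sum diffusion* [22], [23], a relative of TRW-S [11], MPLP [9] and virtual arc consistency [4]. Voráček and Werner [20] proved that it converges on finite-valued pairwise networks.

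The value of its fixed points is less well understood. The best bound obtainable by passing messages is the optimum of an LP relaxation, and a fixed point need not attain it [11], [22]. Two positive results are classical. Fixed points are exact for supermodular factors on ordered labels [4], [18], [22], [23], and they are LP-optimal for pairwise factors on two labels [13], [22]. Dlask and Werner found further linear programs that coordinate descent solves [6] and related its fixed points to constraint propagation [7]. To our knowledge, the languages with these guarantees have not been classified. Nor has it been known whether the higher levels of marginal consistency [24, Sections 3.4 and 4.4] restore LP optimality for further languages.

More is known about the relaxation itself. Kolmogorov, Thapper and Živný [12] characterized the languages for which it is exact. Kolmogorov and Živný [14] classified the complexity of (1) for languages containing all unary factors. Průša and Werner showed that the relaxation is as hard as general linear programming for pairwise factors on three labels [16], and even for the Potts model [17].

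### 1.1 Contribution

We settle these questions for all languages, provided that arbitrary unary factors are allowed. This is the usual situation in pattern recognition, where unary factors carry the data. Under this assumption, Theorem 1 gives the following equivalences:

> *All fixed points attain the LP optimum if and only if the relaxation always has optimal unary marginals with bounded denominators. All fixed points are exact if and only if the relaxation is always exact.*

LP optimality has a single obstruction: a tree of factors that expresses the condition "exactly one of three". When it is present, the relaxation is universal in the sense of [16], and some non-optimal fixed points survive every sublinear level of the consistency hierarchy. The main work, in Section 4, is to show that there is no other obstruction.

For finite-valued languages, the equivalence concerning exactness already follows from [4], [12], [14]. We believe it is new with hard constraints, and that the classification of LP optimality is new even for finite-valued pairwise languages.

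## 2 Preliminaries

Throughout, $D$ is a finite set of labels. A **relation** is a non-empty subset of $D^r$. Its **projections** are the sets of labels occurring in its individual coordinates. The symbol $[\,\cdot\,]$ applied to a condition denotes its indicator.

### 2.1 Languages and Networks

A **language** $\Gamma$ is any set of functions $D^r\to\mathbb R\cup\{-\infty\}$, of arities $r\ge2$. It is **finite-valued** if $-\infty$ does not occur. In a **$\Gamma$-network**, each $f_A$ in (1) is a member of $\Gamma$ applied to the variables of $A$ in some order, and each $f_i\colon D\to\mathbb R\cup\{-\infty\}$ is arbitrary. The **bound** of a network is

$$U(f)=\sum_{i\in V}\max f_i+\sum_{A\in E}\max f_A .$$

A tuple is **active** if it maximizes its factor.

Let $m_A,m_B$ be the max-marginals of two factors $f_A,f_B$ onto $A\cap B$. The **update** of this pair [24, Section 5.3] is

$$f_A\leftarrow f_A+(m_B-m_A)/2,\qquad f_B\leftarrow f_B+(m_A-m_B)/2,\tag{2}$$

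where the result is $-\infty$ wherever either marginal is $-\infty$. Max-sum diffusion applies it to the pairs $\{f_A,f_i\}$ with $i\in A$. Higher levels are enforced by adding **identity factors**, which are identically zero, and updating further pairs.

### 2.2 Fixed Points and the LP Relaxation

**Messages** $\varphi_{Ai}\colon D\to\mathbb R$ turn $f$ into the network

$$f^\varphi_A(x_A)=f_A(x_A)+\sum_{i\in A}\varphi_{Ai}(x_i),\qquad f_i^\varphi=f_i-\sum_{A\ni i}\varphi_{Ai}.$$

**Definition 1.** *A **fixed point** of $f$ is a pointwise limit $f'$ of networks $f^\varphi$, with values in $\mathbb R\cup\{-\infty\}$, such that the max-marginal of $f'_A$ onto $i$ equals $f'_i$ whenever $i\in A\in E$.*

This includes every limit of max-sum diffusion, from any initial messages. We allow limits because hard constraints can drive messages to infinity [24, Section 5.1.3].

A **pseudomarginal** $\mu$ consists of distributions $\mu_i$ on $D$ and $\mu_A$ on $D^A$ such that $\mu_i$ is a marginal of $\mu_A$ for $i\in A$. Let $\langle f,\mu\rangle$ be the sum of the expectations of all factors, with $0\cdot(-\infty)=0$. The **LP relaxation** has the value $L(f)=\max_\mu\langle f,\mu\rangle$. Messages cancel in $\langle f^\varphi,\mu\rangle$, so every fixed point satisfies

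$$\langle f',\mu\rangle=\langle f,\mu\rangle,\qquad Z(f)\le L(f)\le U(f').\tag{3}$$

We call $f'$ **optimal** if $U(f')=L(f)$, and **tight** if $U(f')=Z(f)$.

We use two standard facts [21], [23]. If $L(f)$ is finite, LP duality gives messages with $U(f^\varphi)=L(f)$. If the factor graph is a forest, every pseudomarginal consists of the marginals of one distribution on $D^V$.

## 3 Relations Expressed by Active Tuples

Here we describe which sets of tuples can become active, and state the main theorem.

### 3.1 Cells

A function is **separable** if it is a sum of real-valued unary functions.

**Definition 2.** *A **cell** of $\Gamma$ is the set of maximizers of $h+u$, where $h\in\Gamma$ is not identically $-\infty$ and $u$ is separable. A **face** of a relation is the set of maximizers of a separable function on that relation.*

A face of a cell is a cell, as we see by adding a small multiple of the separable function to $h+u$. In particular, a non-empty intersection of a cell with a box $B_1\times\dots\times B_r$ is a cell.

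**Lemma 1.** *If $f'$ is a fixed point of a $\Gamma$-network and $U(f')$ is finite, the active tuples of each $f'_A$ form a cell.*

*Proof.* Write $g=f'_A=\lim_k g^k$, where $g^k=f_A+u^k$ with $u^k$ separable. Let $S$ be the set on which $g$ is finite. The restrictions of separable functions to $S$ form a finite-dimensional space. It contains the restrictions of all $g^l-g^k$, hence those of $g-g^k$. The latter tend to zero, so they extend to separable functions $v^k$ tending to zero. Now $g^k+v^k$ equals $g$ on $S$ and tends to $-\infty$ elsewhere. For large $k$, it has the same maximizers as $g$. □

### 3.2 Definable Relations

A **system** consists of variables $i$ with domains $B_i\subseteq D$ and constraints $x_A\in R_A$, where each $R_A$ is a cell. It is **arc consistent** if the domains are non-empty and the projection of $R_A$ onto $i$ equals $B_i$ whenever $i\in A$. A solvable system can be made arc consistent without changing its solutions: keep only the labels used by solutions, and intersect the cells with the resulting boxes.

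**Definition 3.** *A relation is **definable** if it is the projection, onto a list of variables, of the solution set of a system whose factor graph is a forest. The list may have repetitions. We call the system a **gadget** and the listed variables its **ports**. A map is definable if its graph is.*

Cells, non-empty subsets of $D$ and identity maps are definable.

**Lemma 2.** *The following operations preserve definability whenever their result is non-empty: permuting or dropping coordinates, restricting a coordinate to a subset, joining two relations along one coordinate, and taking a face.*

*Proof.* The first two are immediate. For a join, glue two disjoint gadgets at one variable.

For a face, consider maximizing $\sum_i u_i(x_i)$ over the solutions of an arc consistent gadget. Root each component at a variable. Let $p(A)$ be the parent variable of constraint $A$. From the leaves upwards, define

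$$h_i=u_i+\sum_{A:\,p(A)=i}h_A,\qquad h_A(a)=\max_{x\in R_A,\ x_{p(A)}=a}\ \sum_{j\in A\setminus\{p(A)\}}h_j(x_j).$$

Every solution satisfies

$$\sum_i u_i(x_i)=\sum_{\text{roots }i}h_i(x_i)+\sum_A\Big(\sum_{j\in A\setminus\{p(A)\}}h_j(x_j)-h_A(x_{p(A)})\Big).$$

All terms on the right can be maximized simultaneously, by choosing labels from the roots downwards. So the maximizers are the solutions of the gadget in which the root domains and the cells are replaced by the corresponding faces. □

### 3.3 The Trichotomy

**Definition 4.** *A **twist** is a permutation of a subset of $D$ other than the identity. A **tripod** is a relation*

$$\{(c_1,q_2,q_3),\ (q_1,c_2,q_3),\ (q_1,q_2,c_3)\},\qquad c_k\ne q_k .$$

Write $0$ for $q_k$ and $1$ for $c_k$, and let $P_k=\{q_k,c_k\}$. The tripod then reads $y_1+y_2+y_3=1$. Fixing one coordinate to $0$ gives the relations

$$y_k+y_l=1\quad\text{on }P_k\times P_l,\qquad k\ne l.\tag{4}$$

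Their composition along $1,2,3,1$ swaps the labels of $P_1$. Hence a language that defines a tripod also defines a twist.

**Example 1.** Take the Potts function $h(x,y)=[x=y]$ on $D=\{a,b,c\}$. Add the values $(0,-\frac12,\frac12)$ to the labels of $x$ and $(-1,-\frac12,-2)$ to those of $y$. The maximizers are $(a,a),(b,b),(c,b)$, so $y$ indicates whether $x=a$. Attaching such an indicator to $x$ for each of the three labels defines a tripod.

**Theorem 1.** *Every language $\Gamma$ belongs to exactly one of the following classes.*

1) *$\Gamma$ defines no twist. Then every fixed point of every $\Gamma$-network is tight.*

2) *$\Gamma$ defines a twist but no tripod. Then $Z(f)<L(f)$ for some $\Gamma$-network, but every fixed point of every $\Gamma$-network is optimal. Whenever $L(f)$ is finite, some optimal pseudomarginal has all values $\mu_i(a)$ in $\frac1N\mathbb Z$, where $N$ depends only on $|D|$.*

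3) *$\Gamma$ defines a tripod. Then $Z(f)<L(f)$ for some $\Gamma$-network, and:*

   a) *Every non-empty bounded polyhedron $\{\xi\ge0\mid M\xi=b\}$ with integer data is, up to scale, a coordinate projection of the set of optimal pseudomarginals of a $\Gamma$-network. A network with $O(s)$ variables can force an optimal unary marginal to equal $2^{-s}$.*

   b) *There are $c>0$ and arbitrarily large $\Gamma$-networks $f$, with factors from a fixed finite set, that have a fixed point $f'$ with $U(f')=0$ and $L(f)\le-c|V|$. Adding any identity factors of arity at most $c|V|$ to $f'$, and updating any pairs in any order, leaves the bound at $0$.*

*If $\Gamma$ is finite-valued, the networks and fixed points asserted to exist can be chosen finite-valued.*

Both equivalences of Section 1.1 follow at once. We prove the guarantees in Section 4 and construct the counterexamples in Section 5.

## 4 Languages without a Tripod

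### 4.1 Centers

**Definition 5.** *A **center** of $\Gamma$ assigns a distribution $\nu_B$ on $B$ to each non-empty $B\subseteq D$, so that every cell with projections $B_1,\dots,B_r$ carries a distribution with marginals $\nu_{B_1},\dots,\nu_{B_r}$. It is **integral** if every $\nu_B$ is a point mass.*

This is a fractional version of the set functions that characterize arc consistency for crisp constraints [5], [8].

**Theorem 2.** *Suppose $\Gamma$ has a center. Then every fixed point of a $\Gamma$-network is optimal, and it is tight if the center is integral. Whenever $L(f)$ is finite, some optimal pseudomarginal has each $\mu_i$ among the distributions $\nu_B$.*

*Proof.* If $U(f')=-\infty$, then $f'$ is tight by (3). Otherwise let $B_i$ be the set of active labels of $f'_i$. By Lemma 1 and marginal consistency, the active tuples of $f'_A$ form a cell with projections $B_i$, $i\in A$. The center gives a pseudomarginal $\mu$ supported on active tuples, with $\mu_i=\nu_{B_i}$. Thus $U(f')=\langle f',\mu\rangle\le L(f)$. If the center is integral, $\mu$ is a single configuration, so $U(f')\le Z(f)$.

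For the last claim, take optimal $\mu$ and $\varphi$, and let $B_i$ be the support of $\mu_i$. The pseudomarginal $\mu$ is supported on active tuples of $f^\varphi$. So the active tuples of $f^\varphi_A$ in the box $\prod_{i\in A}B_i$ form a cell with projections $B_i$. Apply the center as before. □

The proof uses only an arc consistent set of active tuples, so it also applies to virtual arc consistency [4].

*In Sections 4.2–4.4 we assume that $\Gamma$ defines no tripod.* We will build a center by dividing each set of labels into parts that all definable relations respect. The use of binary projections comes from Baker and Pixley [1]. The treatment of connected relations and simple quotients follows ideas from the algebraic theory of constraint satisfaction [3], [25], with tripods taking the place of arguments about polymorphisms.

### 4.2 Binary Projections and Splits

**Lemma 3.** *Let $R$ be definable. If a tuple $q$ agrees with some tuple of $R$ on each set of at most two coordinates, then $q\in R$.*

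*Proof.* Otherwise, take a minimal set $I$ of coordinates on which $q$ agrees with no tuple of $R$, and project $R$ onto $I$. We have $|I|\ge3$, say $1,2,3\in I$. For $k=1,2,3$, minimality gives a tuple that differs from $q$ only in coordinate $k$, where it has a label $c_k$. Restrict these three coordinates to $\{q_k,c_k\}$ and fix the others as in $q$. Take the face that maximizes the number of agreements with $q$. Its projection onto $1,2,3$ is a tripod. □

A **link** from $B$ to $B'$ is a definable binary relation $S$ with projections $B,B'$. It is **complete** if $S=B\times B'$. We write $S(p)=\{a\mid(a,p)\in S\}$. The transpose $S^T$ is a link, and so is the composition $SS'$ with a link $S'$ from $B'$ to a third set. A **split** of $B$ is a fibre of a definable map from $B$ onto a two-element set.

**Lemma 4.** *Let $S$ be a link from $B$ to $B'$, and let $p,q\in B'$ satisfy $S(p)\cup S(q)=B$. Then $S(p)$ is either $B$ or a split of $B$.*

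*Proof.* Suppose $S(p)\ne B$. Restrict the second coordinate $y$ to $\{p,q\}$ and maximize $[y=p]-[x\in S(p)]$. The resulting face is the map sending $S(p)$ to $p$ and the rest of $B$ to $q$. □

### 4.3 Simple Sets

A set $Q\subseteq D$ is **simple** if $|Q|\ge3$ and every definable map on $Q$ is constant or injective. A simple set has no split.

**Lemma 5.**

1) *If $|B|\ge2$ and $B$ has no split, then $B$ has a definable map onto a simple set.*
2) *A link $S$ from a simple set $Q$ to a set $B$ is either complete, or $S^T$ is a map from $B$ onto $Q$.*
3) *Two definable maps from $B$ onto simple sets differ by a definable bijection. In particular, they have the same fibres.*

*Proof.*

1) Take a non-constant definable map on $B$ with the smallest image. The image has at least three labels, and it is simple because definable maps can be composed.

2) We first show that a link $S$ from $Q$ is complete whenever $SS^T$ is complete. Join $|Q|$ copies of $S$ along the second coordinate and drop that coordinate. Any two labels of $Q$ have a common neighbor, so by Lemma 3 all of them have one. That is, $S(q)=Q$ for some $q$. As $Q$ has no split, Lemma 4 gives $S(p)=Q$ for every $p$.

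   Now let $T=SS^T$. For large $k$, the power $T^{2^k}$ is an equivalence relation on $Q$. If it is complete, repeated use of the previous paragraph shows that $T^{2^{k-1}},\dots,T$ and $S$ are complete. Otherwise, restrict its second coordinate to one representative of each class. This is a non-constant definable map, hence injective. So $T$ is the identity, and each label of $B$ has exactly one neighbor in $Q$.

3) Let $\pi\colon B\to Q$ and $\pi'\colon B\to Q'$ be the maps, and let $S=\{(\pi(a),\pi'(a))\mid a\in B\}$. Suppose this link is complete. Choose distinct $e_1,e_2,e_3\in Q$ and distinct $p,q\in Q'$. For each $k$, restricting $a$ to three suitable labels defines the map on $\{e_1,e_2,e_3\}$ that sends $e_k$ to $p$ and the other two labels to $q$. Joining these three maps defines a tripod. So $S$ is not complete, and part 2 applied to $S$ and $S^T$ shows that it is a bijection. □

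### 4.4 Codes

**Lemma 6.** *Let $W$ be definable, with two labels in each projection. Then $W$ contains a definable $W'$ with the same projections, whose projection onto any two coordinates is complete or a bijection.*

*Proof.* Take a smallest definable $W'\subseteq W$ with the same projections. Suppose its projection onto coordinates $y,y'$ has three tuples. Name the labels so that this projection is $y\le y'$ on $\{0,1\}^2$. The face $y=y'$ is smaller than $W'$, so a third coordinate $w$ is constant on it, say $w=0$.

On $W'$, therefore, $w=1$ implies $(y,y')=(0,1)$. Hence $y+w-y'\le0$, with equality exactly when $(y,y',w)$ is $(0,0,0)$, $(1,1,0)$ or $(0,1,1)$. All three triples occur in $W'$. They form a tripod, a contradiction. □

For each split of each set $B$, fix one map that defines it and name its two values $0,1$. The **code** $c_B(a)$ of $a\in B$ is the vector of the values of these maps at $a$. It is empty if $B$ has no split. For a definable $R$ with projections $B_j$, put

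$$c(x)=\big(c_{B_j}(x_j)\big)_j,\qquad K(R)=\{z\in c(R)\mid \mathbf 1-z\in c(R)\}.$$

We write $z_j$ for the $j$th block of a code $z$.

**Lemma 7.**

1) *$K(R)$ is a non-empty affine space over $\mathbb F_2$.*
2) *For $z\in c(R)$, the $j$th projection of $\{x\in R\mid c(x)=z\}$ is the whole fibre $c_{B_j}^{-1}(z_j)$.*

*Proof.* Both claims are trivial if the codes are empty. Otherwise $c(R)$ is definable and none of its bits is constant.

1) Apply Lemma 6 to $c(R)$. The binary projections of $W'$ are closed under complementation, hence so is $W'$ by Lemma 3. Thus $W'\subseteq K(R)$. Again by Lemma 3, $z\in K(R)$ if and only if each pair of its bits and the complementary pair both lie in the corresponding projection of $c(R)$. Each such condition is vacuous or prescribes the sum of the two bits modulo 2.

2) Let $x\in R$ have code $z$, and let $a\in B_j$ have the same code as $x_j$. For any bit position $k$, the set $\{y_j\mid y\in R,\ c(y)\text{ agrees with }z\text{ at }k\}$ is $B_j$ or a split, by Lemma 4. It contains $x_j$, so it contains $a$. Lemma 3 now puts $(a,z)$ in the definable relation $\{(y_j,c(y))\mid y\in R\}$. □

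### 4.5 Constructing the Center

**Theorem 3.** *If $\Gamma$ defines no tripod, it has a center with values in $\frac1N\mathbb Z$, where $N$ depends only on $|D|$. If $\Gamma$ defines no twist, it has an integral center.*

*Proof.* To each $B$ with $|B|\ge2$ we assign some disjoint non-empty proper subsets, its **parts**. They need not cover $B$.

Call $B$ *of the first kind* if it has a definable map onto a simple set. Its parts are the fibres of that map, which are well defined by Lemma 5.

Otherwise $B$ is *of the second kind*, and it has a split by Lemma 5. Among the definable relations with first projection $B$, choose $G_B$ for which the set $K_B=\{z_1\mid z\in K(G_B)\}$ has the fewest elements. The parts of $B$ are the sets $c_B^{-1}(w)$ for $w\in K_B$.

Let $\nu_{\{a\}}$ be the point mass at $a$. Recursively, let $\nu_B$ be the average of $\nu_P$ over the parts $P$ of $B$. All denominators divide $N=(|D|!)^{|D|}$. We claim:

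> (†) Let $R$ be definable with projections $B_j$, not all singletons. There is a random definable $R'\subseteq R$ such that, for each $j$, the $j$th projection of $R'$ is either always $B_j$ or a uniformly distributed part of $B_j$. The second alternative holds for at least one $j$.

Given (†), every definable $R$ carries a distribution with marginals $\nu_{B_j}$, by induction on $\sum_j|B_j|$. Indeed, we average the distributions carried by the relations $R'$. In particular, $\nu$ is a center.

To prove (†), suppose first that some $B_i$ is of the first kind, with a map $\pi$ onto a simple set $Q$. Let $R'=\{x\in R\mid\pi(x_i)=e\}$ for a uniform $e\in Q$. For each $j$, apply Lemma 5 to the link $\{(\pi(x_i),x_j)\mid x\in R\}$. If it is complete, the $j$th projection of $R'$ is always $B_j$. Otherwise it gives a map from $B_j$ onto $Q$. Then $B_j$ is of the first kind and the projection is a uniform part. This is the case for $j=i$.

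Suppose now that no $B_j$ is of the first kind. Join $G_{B_j}$ to $R$ along coordinate $j$, for every $j$ with $|B_j|\ge2$, keeping all coordinates. The result $R^+$ projects onto the whole of $R$ and of each $G_{B_j}$. So no projection changes, and neither does any code.

The $j$th block of $K(R^+)$ therefore ranges over a subset of $K_{B_j}$. By the choice of $G_{B_j}$, it ranges over all of $K_{B_j}$. Choose $z\in K(R^+)$ uniformly. As $K(R^+)$ is affine, $z_j$ is uniform on $K_{B_j}$. Let $R'$ be the projection of $\{x\in R^+\mid c(x)=z\}$ onto the coordinates of $R$. By Lemma 7, its $j$th projection is $c_{B_j}^{-1}(z_j)$. This proves (†).

Finally, suppose there is no twist, and hence no tripod. Between two sets there is then at most one definable bijection. So we can choose a **base point** in every non-empty subset of $D$ such that all definable bijections preserve base points: choose it in one set of each isomorphism class and transport it to the others. We repeat the construction with a single part for each $B$, which makes $\nu$ integral.

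For the first kind, the part is the fibre over the base point of $Q$. By Lemma 5 it does not depend on the map. The first case of (†) holds with $e$ equal to that base point.

For the second kind, the part consists of the labels whose code has every bit at its base point. For any definable $R$, the code $z^0$ with all bits at their base points lies in $c(R)$. Indeed, it satisfies all binary projections of the relation $W'$ from Lemma 6, and Lemma 3 applies. Taking $R=B$ shows that the part is non-empty. By Lemma 7, the second case of (†) holds with $R'=\{x\in R\mid c(x)=z^0\}$. □

Theorems 2 and 3 prove the guarantees in classes 1 and 2 of Theorem 1.

## 5 Languages with a Twist or a Tripod

### 5.1 From Systems to Fixed Points

**Lemma 8.** *For every arc consistent system, there is a $\Gamma$-network with a fixed point whose factors have maximum $0$, attained exactly on the sets $B_i$ and $R_A$. All other values of the fixed point are at most $-\gamma$, where $\gamma>0$ depends only on which cells are used. If $\Gamma$ is finite-valued, so are the network and the fixed point.*

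*Proof.* For each cell $R_A$, choose $f_A\in\Gamma$ and messages such that $f_A^\varphi$ has maximum $0$, attained exactly on $R_A$. Make the same choice for equal cells. Let $f'_i$ be $0$ on $B_i$ and $-\Lambda$ elsewhere, with $\Lambda$ chosen below.

Suppose $\Gamma$ is finite-valued. For $a\notin B_i$, redefine

$$\varphi_{Ai}(a)=-\Lambda-\max\Big\{f_A(x)+\sum_{j\ne i}\varphi_{Aj}(x_j)\ \Big|\ x_i=a,\ x_j\in B_j\text{ for }j\neq i\Big\}.$$

A tuple with $m\ge2$ labels outside their domains now has value $-m\Lambda+O(1)$. So for large $\Lambda$, the max-marginal of $f_A^\varphi$ onto $i$ is $f'_i$. Put $f_i=f'_i+\sum_{A\ni i}\varphi_{Ai}$. Then $f^\varphi$ is the required fixed point.

In general, take $\Lambda=\infty$ and define $f_i$ by the same formula with the original messages. The fixed point is the limit as $\varphi_{Ai}(a)\to-\infty$ for all $a\notin B_i$. □

By (3), the pseudomarginals of value $0$ in this network are exactly those supported on the sets $B_i$ and $R_A$. All gadgets below are taken arc consistent. Gluing them at ports with equal domains preserves arc consistency.

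### 5.2 The Effect of a Twist

Restrict a definable twist to the labels it moves, obtaining a permutation $\sigma$ that fixes no label. Connect gadgets for $\sigma,\sigma^{-1},\sigma$ in a cycle. This system is arc consistent and has no solution, so the network of Lemma 8 has $Z(f)<0$. Each gadget has a distribution on its solutions that is uniform at both ports. Together these give a pseudomarginal of value $0$. Hence $Z(f)<L(f)$ in classes 2 and 3.

### 5.3 A Tripod Represents Linear Programs

Suppose a tripod is definable. In the triangle on $\{1,2,3\}$, any two vertices, equal or not, are joined by arbitrarily long walks of either parity. Composing the relations (4) along such walks copies or negates a bit between any two of the sets $P_k$.

Thus, on $P_1=\{0,1\}$, the relations $x+y=1$, $x+y+z=1$ and $x+y=z$ are definable. Chaining additions defines $\sum_{j=1}^m x_j=1$ and $\sum_{j=1}^m x_j\le1$ for every $m\ge2$. All projections of these relations are $\{0,1\}$. We attach each port through a long copying chain, so that identifying ports never repeats a variable in a scope or repeats a scope.

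Consider any equations of the forms $\xi_i+\xi_j=1$ and $\xi_i+\xi_j+\xi_k=1$ in non-negative real unknowns, where indices may repeat. Take one gadget per equation, glue the ports accordingly, and apply Lemma 8.

Each gadget is a forest. So the port marginals of its pseudomarginals supported on active tuples form exactly the convex hull of its relation. This hull is the non-negative solution set of its equation. If the equations are solvable, then $L(f)=0$, and the optimal pseudomarginals project onto their solution set by $\xi_i=\mu_i(1)$.

The rest follows Průša and Werner [16]. The equations $x+y+w=1$ and $w+z=1$ express $x+y=z$. The equations $t+t=1$ and $t+t+o=1$ express $o=0$, and negation then gives the constant $1$ and equality. Repeated halving gives $2^{-s}$ with $O(s)$ equations.

Given $M\xi=b$, move terms so that all coefficients are non-negative, and compute both sides by doubling and adding. Since the polyhedron is bounded, scaling it by a suitable $2^{-s}$ keeps all intermediate values in $[0,1]$. This proves statement 3a.

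### 5.4 The Effect of Adding Identity Factors

We now prove statement 3b. We use the pigeonhole principle on an expander and adapt the width argument of Ben-Sasson and Wigderson [2].

There are constants $d\ge2$ and $\alpha>0$ such that, for arbitrarily large $n$, some bipartite graph has the following properties (random biregular graphs do; see [19]). It has $2n$ *pigeons* of degree $d$ and $n$ *holes* of degree $2d$. Every set $S$ of at most $\alpha n$ pigeons has at least $\frac34d|S|$ neighbors.

At least $\frac12d|S|$ holes then have exactly one neighbor in $S$. So at least half the pigeons of $S$ have a **private hole**, adjacent to no other pigeon of $S$.

Give each edge a bit. Attach a gadget for $\sum x_e=1$ to the edges of each pigeon, and a gadget for $\sum x_e\le1$ to the edges of each hole. Lemma 8 gives a network $f$ with $\Theta(n)$ variables and a fixed point $f'$ with $U(f')=0$. The degrees are bounded, so the factors come from a fixed finite set.

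*The relaxation has a much smaller value.* Let $\mu$ be a pseudomarginal. Let $\varepsilon_v$ be the total mass of inactive tuples in the factors of the gadget of vertex $v$, including its unary factors. The gadget is a forest, so $\mu$ extends to a distribution that solves it with probability at least $1-\varepsilon_v$.

The sum of $\mu_e(1)$ over the edges at $v$ is thus at least $1-\varepsilon_v$ for a pigeon, and at most $1+2d\varepsilon_v$ for a hole. Counting from both sides gives $\sum_v\varepsilon_v\ge n/(2d)$. Each factor lies in at most two gadgets, so

$$L(f)\le-\gamma n/(4d).$$

*Small assignments can be extended.* Let $a$ be an assignment to a set $C$ of variables. A set $S$ of pigeons **refutes** $a$ if no extension of $a$ solves all hole gadgets and the gadgets of $S$. Call $a$ **good** if no set of at most $\alpha n$ pigeons refutes it.

We claim that a minimal refuting set with $|S|\le\alpha n$ has $|S|\le4d|C|$. Say that a pigeon is *touched* if $C$ meets its gadget or the gadget of an adjacent hole. At most $2d|C|$ pigeons are touched. If $|S|>4d|C|$, some untouched $p\in S$ has a private hole $h$.

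Take an extension of $a$ that works for $S\setminus\{p\}$. Set the edge $ph$ to $1$ and all other edges at $p$ or $h$ to $0$. Then choose new values for the inner variables of the gadgets of $p$ and of its adjacent holes, so as to solve them. This changes no variable of $C$ and no gadget of another pigeon in $S$. So $S$ does not refute $a$, which proves the claim.

Let $k=\lfloor\alpha n/(4d|D|)\rfloor$. The empty assignment is good, by the claim and because setting all edges to $0$ solves the holes. A good assignment to fewer than $k$ variables has a good extension to any further variable. Otherwise, the union of minimal refuting sets of its $|D|$ extensions would refute it, and this union has at most $4dk|D|\le\alpha n$ elements.

Restrictions of good assignments are good. Hence the sets $T_C$ of good assignments, for $|C|\le k$, are non-empty, and $T_C$ projects onto $T_{C'}$ whenever $C'\subseteq C$.

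*The bound never changes.* Let $n$ be so large that $k$ exceeds all arities in $f$. Consider the property that every factor is non-positive and vanishes on $T_C$, where $C$ is its scope. It holds for $f'$, because each factor lies in a gadget. It also holds for identity factors of arity at most $k$.

In an update (2), both $m_A$ and $m_B$ are non-positive and vanish on $T_{A\cap B}$. The new $f_A$ is at most $(m_A+m_B)/2\le0$, and it still vanishes on $T_A$. The same holds for $f_B$. Thus every factor keeps maximum $0$. This proves statement 3b and completes the proof of Theorem 1. □

**Remark 1.** For finite-valued $\Gamma$, this behavior also occurs from zero messages, provided a unary term may be stored as several factors. Let $f'=f^\varphi$. Give each pair $(A,i)$ its own unary factor and update it once with $f_A$. Choose that factor as $2\varphi_{Ai}$ plus the max-marginal of $f_A$ at that moment, so that the update adds exactly $\varphi_{Ai}$ to $f_A$.

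Include further unary factors at $i$ so that their initial sum is $f_i$ and their number is a power of two, $2^m$. Averaging them along the $m$ directions of a hypercube makes each equal to $f'_i/2^m$. From then on the bound stays at $0$.

## 6 Instances of the Trichotomy

For a finite language with rational values, the class is decidable. There are finitely many candidate cells, and each can be tested by linear programming. By Theorems 1–3, a center exists exactly in classes 1 and 2, and an integral center exists exactly in class 1. Both conditions are finite feasibility problems.

### 6.1 Finite-Valued Pairwise Languages

For a binary function $h$, write

$$\Delta(x,x';y,y')=h(x,y)-h(x,y')-h(x',y)+h(x',y').$$

On ordered labels, $h$ is **supermodular** if $\Delta\ge0$ whenever $x<x'$ and $y<y'$, and **submodular** if $-h$ is supermodular.

**Theorem 4.** *A finite-valued language of binary functions defines no tripod if and only if at least one of the following holds.*

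1) *In some total order on $D$, each function of $\Gamma$ is supermodular or submodular.*
2) *There are $s_1,s_2\colon D\to\{0,1\}$ such that each function of $\Gamma$ is a separable function plus $\lambda s_k(x)s_l(y)$, for some $\lambda\in\mathbb R$ and $k,l\in\{1,2\}$.*

*In that case one can take $N=2$.*

The relaxation for the first family was related to network flow in [10]. The second family resembles the exceptional four-point space in Menger's characterization of subsets of the line [15].

*Proof.* A *difference* is a function $h(\cdot,p)-h(\cdot,q)$ or $h(p,\cdot)-h(q,\cdot)$ with $h\in\Gamma$. Say that $x$ is *between* $a$ and $b$ if, for every difference $\delta$, the value $\delta(x)$ lies in the closed interval with endpoints $\delta(a),\delta(b)$. We show that both sides of the theorem are equivalent to:

> (∗) Among any three labels, one is between the other two.

*No tripod implies (∗).* If $a$ is not between $b$ and $c$, then $\delta(a)>\theta>\max\{\delta(b),\delta(c)\}$ for some $\theta$ and some difference, say $\delta=h(\cdot,p)-h(\cdot,q)$. On $\{a,b,c\}\times\{p,q\}$, the maximizers of

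$$h(x,y)-h(x,q)-\theta[y=p]-\max\{\delta(x)-\theta,0\}$$

are $(a,p),(b,q),(c,q)$. Large penalties on the other labels make this a cell. If (∗) fails, three such cells join to a tripod.

*(∗) gives a center with $N=2$.* A *level set* is a set $\{x\mid\delta(x)>\theta\}$ other than $\emptyset$ and $D$. Complements of level sets are level sets. Let $\rho(a,b)$ count the level sets containing exactly one of $a,b$. In each $B$, choose *poles* $a,b$ maximizing $\rho$.

Every $x\in B$ is between the poles. Otherwise, by (∗), we may assume that $b$ is between $a$ and $x$. Then $\rho(a,x)=\rho(a,b)+\rho(b,x)$ forces $\rho(b,x)=0$, so all differences agree at $b$ and $x$, a contradiction. Let $\nu_B$ be the average of the point masses at the poles.

Let $R$ be a cell of $h$ whose projections $B,B'$ have poles $a,b$ and $p,q$, named so that $\Delta(a,b;p,q)\ge0$. Betweenness in $B'$ gives $\Delta(a,b;p,y)\ge0$ for $y\in B'$. Betweenness in $B$ then gives $\Delta(a,x;p,y)\ge0$ for $x\in B$.

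Choose $x,y$ with $(a,y),(x,p)\in R$. Separable terms cancel in $\Delta$, so this inequality forces $(a,p)\in R$. Symmetrically, $(b,q)\in R$. Hence $\nu$ is a center, and there is no tripod by Theorems 1 and 2.

*(∗) implies 1 or 2.* Suppose two level sets, with indicators $s_1,s_2$, divide $D$ into four non-empty classes. Choose any representatives $a_{00},a_{01},a_{10},a_{11}$. In the triple $a_{00},a_{01},a_{10}$, each of the last two labels is separated from the others by a level set. So $a_{00}$ is between them. The same holds at every corner, and therefore $\{\delta(a_{00}),\delta(a_{11})\}=\{\delta(a_{01}),\delta(a_{10})\}$ as multisets.

The representatives were arbitrary, so each $\delta$ is a function of $s_1$ alone or of $s_2$ alone. For fixed $h$ and $q$, all functions $h(\cdot,p)-h(\cdot,q)$ depend on the same $s_k$, because subtracting two of them gives another difference. Hence $h$ is separable plus $s_k(x)w(y)$. Here $w$ is a difference up to a constant, which gives 2.

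If there are no two such level sets, let $a,b$ be the poles of $D$. Every level set contains exactly one of them, so the level sets containing $b$ are nested. Order $D$ so that these are upper sets. Every difference is then monotone. If $\Delta(x,x';y,y')\neq0$ with $x<x'$ and $y<y'$, widening both pairs to $(\min D,\max D)$ preserves its sign. So each $h$ has only one sign, which gives 1.

*Each of 1 and 2 implies (∗).* Under 1, all differences are monotone. Under 2, each of $s_1,s_2$ separates at most one label of a triple from the other two, and a remaining label is between the others. □

**Example 2.** Let $h=-d$ for a metric $d$ on at least three labels. We have $\Delta(x,x';x,x')>0$ for all $x\ne x'$, which excludes condition 2 and submodularity. Supermodularity gives $d(x,z)\ge d(x,y)+d(y,z)$ for $x<y<z$, so $d$ embeds isometrically in the line. Conversely, $-|x-y|$ is supermodular.

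Thus all fixed points are optimal exactly for line metrics. Every other metric is in class 3. This includes the Potts metric, truncated linear metrics in which truncation occurs, and the metrics of branching trees.

### 6.2 Hard Constraints

With hard constraints, class 2 also contains languages that are not half-integral.

**Example 3.** Let $D=\{0,1\}\times\{1,2,3\}$. Allow every real function of the first components of two labels. Allow also every hard constraint $y=\sigma(x)$, where $\sigma$ is a permutation of $D$ that preserves the first component. Let $\nu_B$ choose uniformly a first component occurring in $B$, and then uniformly a label of $B$ with that component.

This is a center. The permutations preserve it. For a function of the first components, every relation on two bits carries a distribution that is uniform on each of its projections, and the second components can be chosen independently. The language has twists, so it is in class 2. A cycle of hard constraints can force three labels to have probability $\frac13$ each.

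## 7 Summary

We have determined what marginal consistency guarantees in the max-sum semiring, for every language used with arbitrary unary factors. The answer depends on two relations that trees of factors may express. If there is no twist, all fixed points give the MAP value. If there is a twist but no tripod, all fixed points solve the LP relaxation, whose optimal unary marginals can be chosen with bounded denominators. If there is a tripod, the relaxation is universal, and some fixed points stay linearly far from its optimum through every sublinear level of the hierarchy.

The classification concerns the set of all fixed points. It does not say which fixed point a prescribed schedule reaches from zero messages, or how quickly. It also does not cover languages with restricted unary factors: our guarantees remain valid there, but our counterexamples may be unavailable.
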